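\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xs}{x_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{SinhAdam: Optimal Adaptation to an Unknown Mirror Map for Distributed Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that cooperate over a graph to follow the minimizer of a time-varying cost on the nonnegative orthant. Adam-type methods such as GTAdam are expected to discover a good scale for each coordinate, even when that scale changes from point to point. We determine how fast this can be done. The cost is assumed to have condition number $\kappa$ relative to an \emph{unknown} separable mirror map, for instance any weighted mixture of quadratics, shifted entropies and shifted logarithmic barriers. We design a deterministic coordinate-wise algorithm, SinhAdam, and bound its dynamic regret. On a static problem over a graph of diameter $\Delta$, it halves the optimality gap in $\tilde O(\Delta\kappa^{3/2})$ rounds. The bounds are independent of the dimension, and the Euclidean condition number enters only through logarithms. We also prove that every deterministic algorithm needs $\tilde\Omega(\Delta\kappa^{3/2})$ rounds on paths and rings. The optimal exponent is therefore $3/2$, already for a single agent, whereas exponent $1$ suffices when the mirror map is known.
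\end{abstract}

\section{Introduction}

Consider $N$ agents placed on the nodes of an undirected graph $\mathcal G$. Their common task is to follow the solution $\xs^t$ of
\begin{equation}\label{eq:problem}
\min_{x\in X}\ f^t(x)\triangleq\frac1N\sum_{i=1}^N f_i^t(x),\qquad X\triangleq\R^n_{\ge0},\quad t\ge0 .
\end{equation}
An unconstrained problem takes this form after a translation whenever a lower bound on its minimizers is available. The agents are given a common starting point $x^0\in X$. In round $t$, agent $i$ commits to a decision $x_i^t\in X$, evaluates $f_i^t$ and its gradient at one point of $X$ of its choice, and then exchanges messages with its neighbors. With $\bar x^t\triangleq\frac1N\sum_i x_i^t$, performance is measured by the dynamic regret
\[
R_T\triangleq\sum_{t=1}^T\big[f^t(\bar x^t)-f^t(\xs^t)\big].
\]
Our bounds involve the initial gap and the gradient variation,
\[
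\Gamma^0\triangleq f^0(x^0)-f^0(\xs^0),\qquad
\eta^t\triangleq\sup_{x\in X}\|\nabla f^{t+1}(x)-\nabla f^t(x)\| .
\]

Carnevale, Farina, Notarnicola and Notarstefano~\cite{gtadam} approached the unconstrained version of~\eqref{eq:problem} by feeding an estimate of the global gradient to the Adam update~\cite{adam}. Their algorithm, GTAdam, was faster than plain gradient tracking in their experiments. Their analysis treats the adaptive scaling as a bounded perturbation, however, so it does not account for this gain.

The gain one hopes for can be stated precisely. A method that rescales each coordinate according to its position is a mirror descent with a separable mirror map, or \emph{kernel}, $h(x)=\sum_j h_j(x_j)$. If $\nabla^2h\preceq\nabla^2f\preceq\kappa\nabla^2h$ and $h$ is known, mirror descent needs about $\kappa$ iterations, however badly $f$ is conditioned in the Euclidean norm~\cite{bbt,lfn}. We ask what an adaptive method can achieve when such a kernel exists but is not known to the agents.

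\subsubsection*{Related work}
Three lines of research are relevant: distributed online optimization, adaptation to an unknown geometry, and lower complexity bounds.

Dynamic regret bounds for gradient tracking are given in~\cite{zhang,sharma}, and limits on the tracking error of centralized methods in~\cite{madden}. They are expressed through Euclidean constants. Distributed online mirror descent~\cite{shahrampour} uses a kernel chosen by the designer. The tracking behavior of centralized Adam is studied in~\cite{sahu}, and adaptive step-sizes for networks in~\cite{chen}.

The closest earlier results concern quadratic kernels, that is, fixed diagonal preconditioners. Kunstner et al.~\cite{kunstner} compete with the best one at a contraction factor $1-1/(\sqrt{2n}\,\kappa)$ per accepted step, with a number of rejected steps that is nearly linear in $n$. Gao et al.~\cite{gao} reach the rate of the best diagonal scaling after a problem-dependent transient. The same class of costs is among those examined in~\cite{tyurin}. Coordinate-wise betting algorithms~\cite{orabona,sarlos} adapt to the scale of each coordinate in online linear optimization, given bounds on the gradients. We know of no earlier dimension-free rate for an unknown kernel whose curvature depends on the position.

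On the negative side, relative smoothness does not permit acceleration in general~\cite{dtab}, even for the entropy~\cite{aguirre}. In those results the kernel is available to the algorithm. The effect of the network on Euclidean problems is quantified in~\cite{arjevani,scaman}.

\subsubsection*{Contribution}
We show that the optimal exponent of $\kappa$ for an unknown kernel is $3/2$.

First, we propose SinhAdam. Like Adam, it works coordinate by coordinate with a signed and an unsigned gradient momentum. Its dynamic regret is
\[
O\Big(S\,\Gamma^0+\frac{S^2}{\mu}\sum_{t<T}(\eta^t)^2\Big),\qquad
S=O\big(\Delta\kappa^{3/2}(1+\log(L/\mu))^3\big),
\]
where $\mu$ and $L$ are the Euclidean curvature bounds (Theorem~\ref{th:upper}). On static problems it converges linearly with time constant $S$. It never estimates the kernel and needs no bound on the gradients.

Second, we prove that no deterministic algorithm halves the gap in fewer than $\Omega(\Delta\kappa^{3/2}/\log^{5/2}\kappa)$ rounds on paths and rings, even with unlimited memory and message size (Theorem~\ref{th:lower}). The hard instances satisfy $L/\mu\le\kappa^{10}$, so the two results match up to logarithms.

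Several ingredients are borrowed. The hyperbolic sine comes from the hyperbolic entropy of~\cite{ghai}, the one-step gradient prediction from~\cite{rakhlin}, the evaluation at averaged iterates from~\cite{cutkosky}, and the monotone normalizer from~\cite{reddi}. Lemma~\ref{lem:kernel}(i) is a form of the Bregman cocoercivity in~\cite{deh}. The lower bound uses Nesterov's chain~\cite{nesterov}, a smoothed maximum as in~\cite{guzman,aguirre}, and the division of a chain between distant agents~\cite{arjevani,scaman}. The new elements are a reset mechanism whose cost is covered by averaging over $\sqrt\kappa$ steps, and a construction that hides a chain of length about $\sqrt\kappa$ inside each piece of the maximum.

\subsubsection*{Organization and Notation}
Section~\ref{sec:inspiring} reviews GTAdam and mirror descent. Section~\ref{sec:algo} describes SinhAdam and states both theorems, which are proved in Sections~\ref{sec:analysis} and~\ref{sec:lower}. The lemmas are proved in the Appendix.

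Scalar operations and inequalities apply to vectors entry by entry. The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, and logarithms are natural. We write $B_F(x,y)\triangleq F(x)-F(y)-\ip{\nabla F(y)}{x-y}$. The symbols $c$ and $C$ denote positive constants that may change from line to line. In the upper bound they depend only on the constant $Q$ of Assumption~\ref{as:kernel}. In the lower bound they are absolute.

\section{Inspiring algorithms}\label{sec:inspiring}

\subsection{GTAdam distributed algorithm}
In GTAdam, agent $i$ keeps an estimate $s_i^t$ of the global gradient, together with moving averages $m_i^t$ of $s_i^t$ and $v_i^t$ of its entry-wise square. It mixes its iterate with those of its neighbors and subtracts $\alpha m_i^t/\sqrt{v_i^t+\epsilon}$. The second average is saturated at a level $G$.

In~\cite[Lemma~7]{gtadam} the solution error contracts by $1-\alpha\mu/\sqrt{\epsilon+G}$, for $\alpha<\sqrt\epsilon/L$. The certified time constant is thus at least $L/\mu$, even for a separable quadratic. The normalization removes the unit of the gradient, but the length of the step is still set by the single number $\alpha$. SinhAdam lets each coordinate find this length by itself.

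\subsection{Mirror descent with a known kernel}
If $F-h$ and $\kappa h-F$ are convex, the iteration
\[
x^{k+1}=\arg\min_{x\in X}\ \ip{\nabla F(x^k)}{x}+\kappa B_h(x,x^k)
\]
satisfies $F(x^k)-F(\xs)\le\kappa(1-1/\kappa)^kB_h(\xs,x^0)$ for $k\ge1$~\cite[Theorem~3.1]{lfn}. We use this only as a benchmark.

One could try to read a kernel off the diagonal of $\nabla^2F$. That diagonal determines each $h_j''$ only up to a factor $\kappa$, so the resulting guarantee would be about $\kappa^2$ iterations even if the measurement were free.

\section{Adaptive momentum with a hyperbolic step}\label{sec:algo}

The basic unit of SinhAdam is an \emph{epoch}, which improves an anchor $a\in X$. During an epoch each agent stores:
\begin{enumerate}[label=(\roman*)]
\item the point $y^k$ at which gradients are evaluated;
\item a sum $m^k$ of past gradients;
\item a discounted sum $v^k$ of their magnitudes;
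\item a normalizer $p^k\ge v^k$.
\end{enumerate}
The displacement of a coordinate is a hyperbolic sine of its normalized momentum, so it grows geometrically under a persistent gradient. When $v^k$ exceeds the normalizer in some coordinate, that coordinate is \emph{reset}. Algorithm~\ref{alg:epoch} gives the details. We set $w^k=0$ in coordinates where $p^{k-1}=0$.

\begin{algorithm}[H]
\caption{One epoch of SinhAdam with anchor $a$ (for agent $i$)}\label{alg:epoch}
\begin{algorithmic}
\State initialization: $y^0=a$, $g^0=\mathrm{Avg}(y^0)$, $m^0=0$, $v^0=|g^0|$, $p^0=2v^0$
\For{$k=1,\dots,K$}
\State $\hat m^k=m^{k-1}+g^{k-1}$
\State $w^k=\max\{-a/2,\ -\alpha p^{k-1}\sinh(\hat m^k/p^{k-1})\}$
\State $y^k=\beta y^{k-1}+(1-\beta)(a+w^k)$
\State $g^k=\mathrm{Avg}(y^k)$
\State $v^k=\beta v^{k-1}+|g^k|$
\State where $v^k\le p^{k-1}$: \ $m^k=m^{k-1}+g^k$, \ $p^k=p^{k-1}$
\State where $v^k>p^{k-1}$: \ $m^k=0$, \ $p^k=2v^k$ \Comment{reset}
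\EndFor
\State \Return $a^+=\frac1K\sum_{k=1}^Ky^k$
\end{algorithmic}
\end{algorithm}

The call $\mathrm{Avg}(y)$ is a finite-time substitute for the gradient tracker. Each agent evaluates its current local gradient at $y$. For $2\Delta$ rounds it then sends to each neighbor in a spanning tree that gradient plus the latest messages of this call from its other tree neighbors. If the tree has diameter at most $2\Delta$, its own gradient and its final incoming messages add up to the sum over all agents. Thus every agent obtains $\nabla f^t(y)$, where $t$ is the round in which the call began.

SinhAdam runs epochs one after another, starting from $a=x^0$ and taking $a^+$ as the next anchor. A \emph{stage} consists of $J$ epochs and lasts $S\triangleq2\Delta(K+1)J$ rounds. Throughout a stage, the decision $x_i^t$ is the anchor with which the stage began.

We work under the following conditions.

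\begin{assumption}[Euclidean bounds]\label{as:euclid}
On $X$, each $f_i^t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Unknown kernel]\label{as:kernel}
There is a function $h(x)=\sum_jh_j(x_j)$ such that $f^t-h$ and $\kappa h-f^t$ are convex on $X$ for all $t$. Each $h_j''$ is continuous, positive and nonincreasing on $[0,\infty)$, and $h_j''(s)\le Qh_j''(2s)$ for a fixed constant $Q\ge2$.
\end{assumption}

\begin{assumption}[Network]\label{as:net}
The graph is connected with diameter at most $\Delta\ge1$. The agents know $N$, $\Delta$ and their neighbors in a breadth-first spanning tree.
\end{assumption}

Assumption~\ref{as:kernel} concerns only the global cost. It always holds with $\kappa=L/\mu$, so we take $\kappa\le L/\mu$. With $Q=4$, each $h_j$ may be any positive combination of
\[
s^2,\qquad (s+s_0)^q\ \ (1<q<2),\qquad (s+s_0)\log(s+s_0),\qquad-\log(s+s_0).
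\]
The weights, the exponents and the shifts $s_0>0$ may differ between coordinates, and none of them is known to the agents.

As an example, let $z=x+s_0\one$, let $A$ be a nonnegative matrix with nonzero rows and column sums $W_j$, and let $\phi(s)=s\log s$. Consider the entropic regression cost
\[
f^t(x)=\sum_k\phi\big((Az)_k\big)+\ip{u^t}{x}+\zeta\sum_jW_j\phi(z_j)+\frac\mu2\|x\|^2,\qquad\zeta>0 .
\]
By the Cauchy--Schwarz inequality, it satisfies Assumption~\ref{as:kernel} with $\kappa=1+1/\zeta$, the kernel being its last two terms. Its condition number under every fixed diagonal scaling tends to infinity as $s_0\mu\to0$.

Let $\ell\triangleq1+\log(L/\mu)$. The parameters of the algorithm are
\begin{equation}\label{eq:param}
\tau=\lceil C_0\sqrt\kappa\rceil,\quad
\beta=\frac{\tau}{\tau+1},\quad
K=\lceil C_0\tau\kappa\ell^2\rceil,\quad
J=\lceil C_0\ell\rceil,\quad
\alpha=\frac1{K^3L}.
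\end{equation}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:euclid}--\ref{as:net}, run SinhAdam with the parameters~\eqref{eq:param}, where $C_0$ is a sufficiently large constant depending only on $Q$. Then $S=O(\Delta\kappa^{3/2}\ell^3)$ and, for every $T\ge1$,
\begin{equation}\label{eq:regret}
R_T\le3S\,\Gamma^0+\frac{CS^2}{\mu}\sum_{t=0}^{T-1}(\eta^t)^2 .
\end{equation}
\end{theorem}

The tuning does not involve $T$ or $\eta^t$. The motion of the minimizer needs no separate term, because $\|\xs^{t+1}-\xs^t\|\le\eta^t/\mu$.

\subsubsection*{Agent regret}
All agents hold the same decision in every round. The consensus error is therefore zero, and~\eqref{eq:regret} also bounds the regret of each agent.

\subsubsection*{Static set-up}
When the cost does not change, the convergence is linear.

\begin{corollary}\label{cor:static}
In the setting of Theorem~\ref{th:upper}, if $f^t=f$ for all $t$, then $f(x_i^t)-f(\xs)\le8^{-\lfloor t/S\rfloor}\Gamma^0$ for all $i$ and $t$.
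\end{corollary}

Methods that move within the span of past gradients, such as gradient tracking, cannot have such a guarantee. Indeed, the quadratic on which they need $\Omega(\sqrt{L/\mu})$ iterations~\cite{nesterov} remains equally hard for them when written in its eigenbasis, where $\kappa=1$.

\subsubsection*{Optimality}
The next result shows that the exponent $3/2$ cannot be lowered.

\begin{theorem}\label{th:lower}
Let $\mathcal G$ contain two sets of at least $N/4$ agents each, at distance at least $d\ge1$ from one another. For every $\kappa$ above an absolute constant there are $n$, $\mu$ and $L$, with $L/\mu\le\kappa^{10}$ and $n$ polynomial in $\kappa$ and $N$, for which the following holds. For every deterministic algorithm there are static costs satisfying Assumptions~\ref{as:euclid} and~\ref{as:kernel} with $Q=2$ such that, from $x^0=0$,
\[
f(x)-f(\xs)\ge\tfrac12\Gamma^0\qquad\text{for all }x\in\{x_1^t,\dots,x_N^t,\bar x^t\}\text{ and }t\le\frac{c\,d\,\kappa^{3/2}}{\log^{5/2}\kappa}.
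\]
\end{theorem}

On paths and rings one can take $d$ proportional to the diameter. Hence the worst-case number of rounds needed to halve the gap is $\tilde\Theta(\Delta\kappa^{3/2})$, and the coefficient of $\Gamma^0$ in~\eqref{eq:regret} is optimal up to logarithms. Two adjacent agents can simulate a centralized algorithm, so the lower bound also holds for a single agent with $d=1$.

\section{Analysis}\label{sec:analysis}

We replace $h$ by $\frac12h+\frac\mu4\|\cdot\|^2$ and $\kappa$ by $2\kappa$. This preserves Assumption~\ref{as:kernel}, changes only constants in~\eqref{eq:param}, and gives $\mu/2\le h_j''\le L$.

Let $F$ be one of the costs $f^t$, with minimizer $\xs$, and put $\lambda\triangleq\nabla F(\xs)$. Optimality gives $\lambda\ge0$ and $\lambda_jx_{\star,j}=0$. Define
\[
\Gamma(y)\triangleq F(y)-F(\xs),\qquad
G(y)\triangleq\ip{\nabla F(y)}{y-\xs},\qquad
\Psi(y)\triangleq\sum_j\Psi_j(y_j),
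\]
where $\Psi_j(s)\triangleq(s-x_{\star,j})(h_j'(s)-h_j'(x_{\star,j}))$.

Fix an epoch with anchor $a$. All its iterates satisfy $y^k\ge a/2$. We compare $w^k$ with the displacement
\[
b\triangleq(\xs-a)/2\ \ge\ -a/2 ,
\]
and we set $D_j\triangleq Q\int_0^1h_j''(sa_j+(1-s)x_{\star,j})\,ds$. Then
\begin{equation}\label{eq:b}
\frac\mu2\le D_j\le QL,\qquad
\sum_jD_jb_j^2=\frac Q4\Psi(a),\qquad
\mu\|b\|^2\le\Gamma(a),\qquad
\sum_j\lambda_j|b_j|\le\Gamma(a).
\end{equation}
The last inequality holds because the sum equals $\frac12\ip{\lambda}{a-\xs}$.

\subsection{Preparatory Lemmas}

\begin{lemma}[Kernel inequalities]\label{lem:kernel}
Let $x,y\in X$.
\begin{enumerate}[label=(\roman*)]
\item If $x+u\in X$, then $\ip{\nabla F(y)-\nabla F(x)}{u}\le B_F(x,y)+\kappa B_h(x+u,x)$.
\item $\max\{\Gamma(y),\Psi(y)\}\le G(y)\le\Gamma(y)+\kappa\Psi(y)$.
\item If $y\ge a/2$, then $\sum_j(\partial_jF(y)-\lambda_j)^2/(\kappa D_j)\le G(y)$.
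\item If $0\le r\le|y_j-a_j|$, then $r^2h_j''(a_j+r)\le2\Psi_j(y_j)+2\Psi_j(a_j)$.
\item $\Psi(a^+)\le\frac2K\sum_{k=1}^K\Psi(y^k)$.
\end{enumerate}
\end{lemma}

The next two lemmas concern a single coordinate, whose index we omit. They hold for an arbitrary sequence $g^0,\dots,g^K$. Let $\delta^k\triangleq g^k-g^{k-1}$. Call step $k$ \emph{active} if $|\hat m^k|>5p^{k-1}$, and set
\[
\rho^k\triangleq
\begin{cases}
0&\text{if step $k$ is not active},\\
|\delta^k|/p^{k-1}&\text{if it is active and has no reset},\\
1&\text{if it is active and has a reset}.
\end{cases}
\]

\begin{lemma}[Active steps]\label{lem:active}
Let $\tau\ge5$. If step $k$ is active, then $k>\tau$ and
\begin{enumerate}[label=(\roman*)]
\item $y^{k-1}\ge c\,(a+|w^k|)$;
\item $|y^s-a|\ge c|w^k|$ for at least $\tau/2$ indices $s\in\{k-\tau,\dots,k-1\}$.
\end{enumerate}
Moreover, $\rho^k\le2$ for all $k$, and the sum of $(\rho^k)^2$ over any $\tau$ consecutive steps is at most $13$.
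\end{lemma}

\begin{lemma}[Coordinate regret]\label{lem:regret}
Let $\Lambda\triangleq\log(1/(\alpha\mu))$ and $\Sigma\triangleq\sum_{k=0}^K|g^k-\lambda|$. At steps that are not active, $|w^k|\le C\alpha\Sigma+|b|$. Furthermore, for an absolute constant $C_1$,
\[
\sum_{k=1}^Kg^k(w^k-b)\le C_1\Big[\Lambda p^K|b|+\mu b^2+\alpha\Sigma^2+\sum_{k=1}^K\rho^k|\delta^k||w^k|\Big].
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:kernel}--\ref{app:regret}. The last sum in Lemma~\ref{lem:regret} is the cost of a sudden change in the gradient, and it dictates the choice $\tau\approx\sqrt\kappa$. The first term then dictates $K\approx\tau\kappa$.

\subsection{Proof of Theorem~\ref{th:upper}}

Suppose that $\|g^k-\nabla F(y^k)\|\le E$ throughout the epoch. With $V\triangleq\Gamma+\Psi/8$, we first show that
\begin{equation}\label{eq:contract}
V(a^+)\le\tfrac34V(a)+CE^2/\mu .
\end{equation}
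All error terms will be compared with
\[
Y\triangleq\sum_{k=1}^KG(y^k)+K\big(\Gamma(a)+\Psi(a)+E^2/\mu\big).
\]

\emph{Step 1: a lower estimate.}
The update of $y^k$ gives
\[
w^k-b=\tfrac12(y^k-\xs)+\tfrac12(y^k-a)+\tau(y^k-y^{k-1}).
\]
By convexity, $\ip{\nabla F(y^k)}{y^k-a}\ge\Gamma(y^k)-\Gamma(a)$. Also,
$\ip{\nabla F(y^k)}{y^k-y^{k-1}}=\Gamma(y^k)-\Gamma(y^{k-1})+B_F(y^{k-1},y^k)$. Summing over $k=1,\dots,K$ yields
\begin{equation}\label{eq:lowerest}
\sum_k\ip{\nabla F(y^k)}{w^k-b}\ge\frac12\sum_k\big[G(y^k)+\Gamma(y^k)-\Gamma(a)\big]-\tau\Gamma(a)+\tau\sum_kB_F(y^{k-1},y^k).
\end{equation}

\emph{Step 2: the first three terms of Lemma~\ref{lem:regret}.}
Lemma~\ref{lem:kernel}(ii) gives $G(a)\le Y$, since $K\ge\kappa$. Hence Lemma~\ref{lem:kernel}(iii) and $D_j\ge\mu/2$ imply
\begin{equation}\label{eq:Z}
\sum_{k=0}^K\sum_j\frac{(g_j^k-\lambda_j)^2}{\kappa D_j}\le CY .
\end{equation}
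By the Cauchy--Schwarz inequality and~\eqref{eq:b},
\begin{equation}\label{eq:small}
\alpha\sum_j\Sigma_j^2\le C\alpha K\kappa LY\le CY/K,\qquad\mu\|b\|^2\le Y/K .
\end{equation}
For each $j$ there is an index $k_j$ such that $p_j^K=2\sum_{s\le k_j}\beta^{k_j-s}|g_j^s|$. We bound $|g_j^s|$ by $|g_j^s-\lambda_j|+\lambda_j$ and use $\sum_{s\ge0}\beta^s=\tau+1$. The Cauchy--Schwarz inequality, \eqref{eq:Z} and~\eqref{eq:b} then give
\begin{equation}\label{eq:comp}
\sum_jp_j^K|b_j|\le C\Big(Y\tau\kappa\sum_jD_jb_j^2\Big)^{1/2}+C\tau\Gamma(a)\le CY\sqrt{\tau\kappa/K}.
\end{equation}

\emph{Step 3: the active steps.}
Let $\omega_j^k\triangleq(w_j^k)^2h_j''(a_j+|w_j^k|)$ if step $k$ is active in coordinate $j$, and $\omega_j^k\triangleq0$ otherwise. At an active step, Lemma~\ref{lem:active}(ii), Lemma~\ref{lem:kernel}(iv) and the monotonicity of $h_j''$ give
\[
\omega_j^k\le\frac C\tau\sum_{s=k-\tau}^{k-1}\big[\Psi_j(y_j^s)+\Psi_j(a_j)\big].
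\]
An index $s$ appears in this sum only for $k\in\{s+1,\dots,s+\tau\}$. Using $\Psi\le G$ and the last claim of Lemma~\ref{lem:active}, we obtain
\begin{equation}\label{eq:omega}
\sum_{k,j}\omega_j^k\le CY,\qquad\sum_{k,j}(\rho_j^k)^2\omega_j^k\le CY/\tau .
\end{equation}
At active steps $\mu(w_j^k)^2\le2\omega_j^k$. At the other steps we use the first claim of Lemma~\ref{lem:regret} with~\eqref{eq:small} and $\alpha\mu\le1$. It follows that $\mu\sum_k(\|w^k\|^2+\|b\|^2)\le CY$, and hence
\begin{equation}\label{eq:noise}
E\sum_k(\|w^k\|+\|b\|)\le C\sqrt{YKE^2/\mu}.
\end{equation}

Now fix $k$. Let $u_j$ have magnitude $C_1\rho_j^k|w_j^k|/\tau$ and the sign of $\partial_jF(y^k)-\partial_jF(y^{k-1})$. For large $C_0$, Lemma~\ref{lem:active}(i) gives $|u_j|\le y_j^{k-1}/2$, so $y^{k-1}+u\in X$. If $u_j\neq0$, the segment from $y_j^{k-1}$ to $y_j^{k-1}+u_j$ stays above $c(a_j+|w_j^k|)$. Applying $h_j''(s)\le Qh_j''(2s)$ a bounded number of times shows that $h_j''\le Ch_j''(a_j+|w_j^k|)$ on this segment. Lemma~\ref{lem:kernel}(i), multiplied by $\tau$, therefore yields
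\begin{equation}\label{eq:surprise}
C_1\sum_j\rho_j^k|\delta_j^k||w_j^k|\le\tau B_F(y^{k-1},y^k)+\frac{C\kappa}{\tau}\sum_j(\rho_j^k)^2\omega_j^k+CE\|w^k\| .
\end{equation}

\emph{Step 4: contraction over an epoch.}
The left side of~\eqref{eq:lowerest} is at most $\sum_k\ip{g^k}{w^k-b}+E\sum_k\|w^k-b\|$. Apply Lemma~\ref{lem:regret} in every coordinate and insert~\eqref{eq:small}--\eqref{eq:surprise}. The terms $\tau B_F$ cancel, leaving
\[
\sum_k\big[G(y^k)+\Gamma(y^k)\big]\le K\Gamma(a)+C\Big(\frac\kappa{\tau^2}+\Lambda\sqrt{\frac{\tau\kappa}K}\Big)Y+C\sqrt{YKE^2/\mu}.
\]
Since $\Lambda\le C(\ell+\log C_0)$, the coefficient of $Y$ is at most $1/16$ for large $C_0$. The last term is at most $Y/16+CKE^2/\mu$. Substituting the definition of $Y$, we get
\[
\frac1K\sum_k\Big[\frac78G(y^k)+\Gamma(y^k)\Big]\le\frac98\Gamma(a)+\frac18\Psi(a)+\frac{CE^2}\mu\le\frac98V(a)+\frac{CE^2}\mu .
\]
By Lemma~\ref{lem:kernel}(ii), each summand on the left is at least $\frac32\Gamma(y^k)+\frac38\Psi(y^k)$. By convexity of $F$ and Lemma~\ref{lem:kernel}(v), the left side is thus at least $\frac32V(a^+)$. This proves~\eqref{eq:contract}.

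\emph{Step 5: stages.}
The regret $R_T$ does not depend on later costs, so we may assume $\eta^t=0$ for $t\ge T$. For stage $e\ge0$, take $F=f^{eS}$ and let $a_e$ be the first anchor of the stage. Put
\[
\Gamma_e\triangleq F(a_e)-\min_XF,\qquad E_e\triangleq\sum_{t=eS}^{(e+1)S-1}\eta^t .
\]
Every epoch of this stage satisfies~\eqref{eq:contract} with $E=E_e$. Since $\Psi(y)\le L\|y-\xs\|^2$, we have $V\le2(L/\mu)\Gamma$. The choice of $J$ then gives
\begin{equation}\label{eq:stage}
F(a_{e+1})-\min_XF\le\tfrac18\Gamma_e+CE_e^2/\mu .
\end{equation}
With $E_e=0$, this proves Corollary~\ref{cor:static}.

For $eS\le t\le(e+1)S$, the function $f^t-F$ is $E_e$-Lipschitz, and $\|\xs^t-\xs\|\le E_e/\mu$. For every $x\in X$, therefore,
\[
f^t(x)-f^t(\xs^t)\le\Gamma(x)+E_e\Big(\sqrt{2\Gamma(x)/\mu}+E_e/\mu\Big)\le2\Gamma(x)+2E_e^2/\mu .
\]
Together with~\eqref{eq:stage}, this gives $\Gamma_{e+1}\le\Gamma_e/4+CE_e^2/\mu$, so $\sum_e\Gamma_e\le\frac43\Gamma^0+C\sum_eE_e^2/\mu$. It also shows that stage $e$ contributes at most $2S(\Gamma_e+E_e^2/\mu)$ to the regret. Finally, $\sum_eE_e^2\le S\sum_{t<T}(\eta^t)^2$, and~\eqref{eq:regret} follows.\hfill$\square$

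\section{Lower bound}\label{sec:lower}

The hard instance has about $\kappa$ blocks of coordinates, which become visible one at a time. In each block, half of the coordinates have a small kernel weight and must travel far, while the other half have a large weight. The algorithm has to expose the second half in about $\sqrt\kappa$ portions, and each portion requires a message to cross the network.

\subsection{The Hard Instance}
Let $r$ be a large odd integer, and set
\[
\varepsilon=\frac1{\log r},\quad\gamma=1-\varepsilon,\quad
B=\Big\lfloor\frac{\varepsilon r^2}{36e^8}\Big\rfloor,\quad M=B(r+1),
\]
\[
\nu=r^2M(2NMd+1),\quad n=\nu(r^3+2)B,\quad\mu=\frac1{\nu r^{16}} .
\]
We use the variable $z=x+\one\in[1,\infty)^n$.

A \emph{group} is a nonzero vector $\sA\in[0,1]^n$, viewed as a fractional set of coordinates. Its mass and the mean of $z$ on it are
\[
|\sA|\triangleq\frac1\nu\sum_j\sA_j,\qquad z_\sA\triangleq\frac{\sum_j\sA_jz_j}{\sum_j\sA_j}.
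\]
Starting from $\sU_0=\one$, we perform the following splits for $b=1,\dots,B$:
\begin{align*}
\text{split }(b,0)&:\quad\sU_{b-1}=\sU_b+\sR_{b,0},&&|\sR_{b,0}|=2,\\
\text{split }(b,k)&:\quad\sR_{b,k-1}=\sR_{b,k}+\sC_{b,k},&&|\sC_{b,k}|=1/r,\quad k=1,\dots,r .
\end{align*}
Split $(b,k)$ has the number $(b-1)(r+1)+k+1\in\{1,\dots,M\}$. The splits themselves will be chosen later, depending on the algorithm.

Put $\sS_b\triangleq\sR_{b,r}$, so that $|\sS_b|=1$, and note that $|\sU_b|\ge r^3B$. The \emph{leaves} are $\sU_B$, the groups $\sS_b$ and the groups $\sC_{b,k}$. They add up to $\one$. A coordinate $j$ is \emph{mixed} if no leaf has $\sA_j=1$. We abbreviate
\[
s_b\triangleq z_{\sS_b},\qquad q_{b,0}\triangleq z_{\sU_b},\qquad q_{b,k}\triangleq z_{\sC_{b,k}}\quad(k\ge1).
\]

The costs are built from the scalar functions
\[
\varphi(s)\triangleq\frac{s^{1+\varepsilon}}{\varepsilon(1+\varepsilon)},\qquad
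\chi(s,s')\triangleq\varphi(s)+\varphi(s')-2\varphi\Big(\frac{s+s'}2\Big),\qquad
\sigma(\theta,s)\triangleq-\theta s-\tfrac12\theta^2s^\gamma .
\]
Note that $\varphi''(s)=s^{-\gamma}$. With $H_\sA(z)\triangleq\frac1\nu\sum_j\sA_j\varphi(z_j)$, define
\begin{align*}
F_0&\triangleq H_\one+r^2\sum_{\text{leaves }\sA}\big[H_\sA-|\sA|\varphi(z_\sA)\big],\\
F_{b,k}&\triangleq r^3\chi(q_{b,k},q_{b,k-1}),\qquad k=1,\dots,r,\\
F_{\max}&\triangleq r^2\max_{1=\theta_1\ge\dots\ge\theta_{B+1}=0}\ \sum_{b=1}^B\Big[\sigma(\theta_b-\theta_{b+1},s_b)+\frac1r\sum_{k=1}^r\sigma(\theta_b,q_{b,k})+3\sigma(\theta_{b+1},q_{b,r})\Big].
\end{align*}
The global cost is
\[
f\triangleq F_0+\sum_{b,k}F_{b,k}+F_{\max}+\frac\mu2\|z-\one\|^2 .
\]

We call $F_{b,k}$ a \emph{link} and give it the parity of the number of split $(b,k)$. We declare $F_{\max}$ odd. Because $r$ is odd, all splits $(b,0)$ have odd numbers as well. Let $\mathcal V_1$ and $\mathcal V_2$ be the two sets of agents in Theorem~\ref{th:lower}. Every local cost contains $F_0+\frac\mu2\|z-\one\|^2$. The agents in $\mathcal V_1$ also hold the odd terms multiplied by $N/|\mathcal V_1|$, and those in $\mathcal V_2$ the even terms multiplied by $N/|\mathcal V_2|$. The local costs then average to $f$.

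\subsection{Preparatory Lemmas}
A point $z$ is \emph{$l$-balanced} if, in every split with number at least $l$, the two parts have the same mean of $z$.

\begin{lemma}[Regularity]\label{lem:regular}
For every choice of the splits, Assumption~\ref{as:euclid} holds with $L=Cr^{20}\mu$. Assumption~\ref{as:kernel} holds with $Q=2$ and with $Cr^2\log r$ in place of $\kappa$.
\end{lemma}

\begin{lemma}[Hidden splits]\label{lem:hidden}
At an $l$-balanced point, the value and the gradient of $F_0$, and of each term whose parity differs from that of $l$, can be computed from the point and the splits $1,\dots,l-1$.
\end{lemma}

\begin{lemma}[Optimality gap]\label{lem:gap}
If at most $\nu/r^2$ coordinates are mixed, then every $M$-balanced point $z$ satisfies $f(z)-\min f\ge\frac12(f(\one)-\min f)$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:regular}--\ref{app:gap}.

\subsection{Proof of Theorem~\ref{th:lower}}
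Let $\pi(i)\triangleq\min\{d,\dist(i,\mathcal V_1)\}$. Put $\pi_l=\pi$ for odd $l$ and $\pi_l=d-\pi$ for even $l$. Define $Z_0=\emptyset$ and
\[
Z_l\triangleq\{(i,t):0\le t<(l-1)d+\pi_l(i)\},\qquad l=1,\dots,M .
\]
These sets increase with $l$ and have two further properties.

First, the points chosen by agent $i$ in round $t$ depend only on oracle answers at pairs $(i',t')$ with $t'<t$ and $t'\le t-\dist(i,i')$. Since $\pi_l$ is $1$-Lipschitz on the graph, all such pairs lie in $Z_l$ whenever $(i,t)$ does.

Second, an agent holding the terms with the parity of $l$ has $\pi_l(i)=0$, and $\pi_{l-1}(i)=d$ if $l\ge2$. It therefore has no pair in $Z_l\setminus Z_{l-1}$.

We choose the splits in order. Suppose that splits $1,\dots,l-1$ are fixed and that the algorithm has been simulated on $Z_{l-1}$. Extend the simulation to $Z_l$, answering each new query by the formulas of Lemma~\ref{lem:hidden}, as if the query were $l$-balanced. The two properties above make this possible.

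The simulation has now produced at most $2NMd$ points, counting both queries and decisions. Split $l$ must remove a prescribed fraction $\vartheta\in(0,1)$ of the mass of a given group $\sA$. Consider the polytope of vectors $\sA'$ such that $0\le\sA'\le\sA$ and
\[
\ip{\sA'}{z}=\vartheta\ip{\sA}{z}\qquad\text{for $z=\one$ and for every point $z$ produced so far}.
\]
It contains $\vartheta\sA$, so it has a vertex. At a vertex, at most $2NMd+1$ coordinates satisfy $0<\sA_j'<\sA_j$. We use such a vertex for split $l$. It gives the two parts equal means at every point produced on $Z_l$.

When all splits are chosen, every point produced on $Z_l$ is $l$-balanced, because $Z_l\subseteq Z_{l'}$ for $l'\ge l$. By Lemma~\ref{lem:hidden}, all simulated answers are the true ones. At most $M(2NMd+1)=\nu/r^2$ coordinates are mixed. The decisions in rounds $t<(M-1)d$ are $M$-balanced, and so are their averages. Lemma~\ref{lem:gap} applies to all of them.

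Finally, let $r$ be the largest odd integer below $c\sqrt{\kappa/\log\kappa}$, with $c$ small. Lemma~\ref{lem:regular} gives Assumption~\ref{as:kernel} with the prescribed $\kappa$, as well as $L/\mu\le\kappa^{10}$. Moreover, $M-1\ge cr^3/\log r\ge c\kappa^{3/2}/\log^{5/2}\kappa$.\hfill$\square$

\section*{Conclusions}
Coordinate-wise adaptive momentum can exploit a separable mirror map that is never revealed to it, with no dependence on the dimension. For the kernels considered here, halving the optimality gap takes $\tilde\Theta(\Delta\kappa^{3/2})$ rounds in the worst case, against $\tilde O(\Delta\kappa)$ when the kernel is known. The same algorithm has a dynamic regret bound on time-varying problems.

The lower bound covers deterministic algorithms and uses a non-quadratic kernel. We make no optimality claim for randomized algorithms, for the subclass of quadratic kernels, or for the drift term in~\eqref{eq:regret}. The upper bound relies on exact averaging over a tree and does not cover kernels with increasing curvature. Its constants have not been optimized.

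\appendix

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
(i) Use $B_F\le\kappa B_h$ in the identity
\[
0\le B_F(x+u,y)=B_F(x+u,x)+B_F(x,y)-\ip{\nabla F(y)-\nabla F(x)}{u}.
\]

(ii) Write $G(y)=\ip{\nabla F(y)-\lambda}{y-\xs}+\ip{\lambda}{y-\xs}$. The first term lies in $[\Psi(y),\kappa\Psi(y)]$ and the second in $[0,\Gamma(y)]$. Convexity gives $G\ge\Gamma$.

(iii) Suppose first that $F$ is twice continuously differentiable, and let $H$ be the mean of $\nabla^2F$ on the segment from $\xs$ to $y$. Since $sy+(1-s)\xs\ge\frac12(sa+(1-s)\xs)$, Assumption~\ref{as:kernel} gives $0\preceq H\preceq P\triangleq\kappa\diag(D_j)$. Hence $HP^{-1}H\preceq H$. Evaluating both sides at $y-\xs$ gives
\[
\sum_j\frac{(\partial_jF(y)-\partial_jF(\xs))^2}{\kappa D_j}\le\ip{\nabla F(y)-\nabla F(\xs)}{y-\xs}.
\]
For a general $F$, apply this to a smooth average of the translates $F(\cdot+u)$ over small $u\ge0$, and pass to the limit. The Hessian bound is preserved because $h_j''$ is nonincreasing. The right side is at most $G(y)$.

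(iv) The Cauchy--Schwarz inequality gives $\big|\int_{x_{\star,j}}^s\sqrt{h_j''}\big|\le\sqrt{\Psi_j(s)}$. The interval between $a_j$ and $y_j$ contains a subinterval of length $r$ that lies below $a_j+r$. Thus
\[
r\sqrt{h_j''(a_j+r)}\le\Big|\int_{a_j}^{y_j}\sqrt{h_j''}\Big|\le\sqrt{\Psi_j(y_j)}+\sqrt{\Psi_j(a_j)} .
\]

(v) The function $h_j'$ is concave. For $s\le x_{\star,j}$, the function $\Psi_j$ is therefore a product of two nonnegative, nonincreasing convex functions, so it is convex. For $s\ge x_{\star,j}$, concavity gives $\frac12\Psi_j(s)\le B_{h_j}(s,x_{\star,j})\le\Psi_j(s)$. Joining $\Psi_j$ on the left with $B_{h_j}(\cdot,x_{\star,j})$ on the right produces a convex function between $\Psi_j/2$ and $\Psi_j$. Jensen's inequality for this function proves the claim.

\subsection{Proof of Lemma~\ref{lem:active}}\label{app:active}
The algorithm maintains $v^k\le p^k$, and $\beta^{-\tau}<3$. Therefore
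\begin{equation}\label{eq:window}
|g^k|\le p^k,\qquad\sum_{s=\max\{0,k-\tau\}}^k|g^s|\le3p^k .
\end{equation}
For $p>0$, let $W_p(\theta)\triangleq\max\{-a/2,-\alpha p\sinh(\theta/p)\}$. Since $\coth1<2$,
\begin{equation}\label{eq:loglip}
|W_p(\theta')|\le e^{2|\theta-\theta'|/p}|W_p(\theta)|\qquad\text{if }\theta,\theta'\ge p\text{ or }\theta,\theta'\le-p .
\end{equation}

Let step $k$ be active and put $p=p^{k-1}$. Then $p>0$, since otherwise $\hat m^k=0$. If $m$ had been initialized or reset at one of the indices $k-\tau-1,\dots,k-1$, then~\eqref{eq:window} would give $|\hat m^k|\le4p$. Hence $k>\tau+1$, and none of these steps has a reset. For $k-\tau\le s\le k-1$, \eqref{eq:window} gives
\[
|\hat m^k-\hat m^s|=\Big|\sum_{i=s}^{k-1}g^i+g^{k-1}-g^{s-1}\Big|\le4p .
\]
So $\hat m^s$ has the sign of $\hat m^k$ and magnitude at least $p$. By~\eqref{eq:loglip}, $w^s$ has the sign of $w^k$, and $|w^s|\ge\underline w\triangleq e^{-8}|w^k|$.

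(i) We always have $y^{k-1}\ge a/2$. If $w^k\le0$, this suffices, because $|w^k|\le a/2$. If $w^k>0$, we also have $y^{k-1}\ge(1-\beta^\tau)\underline w\ge\underline w/2$.

(ii) We may assume $w^k\ne0$. Put $u^s=\operatorname{sign}(w^k)(y^s-a)$. On the window,
\[
u^s=\beta u^{s-1}+(1-\beta)|w^s|,\qquad\text{equivalently}\qquad u^s-u^{s-1}=(|w^s|-u^s)/\tau .
\]
Thus $\min\{u^s,\underline w\}$ is nondecreasing, and the indices with $|u^s|<\underline w/8$ are consecutive. At each of them the increment is at least $7\underline w/(8\tau)$. There are consequently at most $1+2\tau/7\le\tau/2$ such indices.

For the last claim, \eqref{eq:window} gives $|\delta^k|\le2p^{k-1}$ at a step without reset, so $\rho^k\le2$. Among any $\tau$ consecutive steps, the active ones use the same normalizer $p$, and only the last of them can have a reset. For those without a reset, \eqref{eq:window} gives $\sum|\delta^k|\le6p$. Hence $\sum(\rho^k)^2\le2\cdot6+1$.

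\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
At a step that is not active, $|w^k|\le C\alpha|\hat m^k|$. The quantity $\hat m^k$ is a sum of past gradients, each counted at most twice. If $\lambda=0$, then $|\hat m^k|\le2\Sigma$. The same holds if $\hat m^k\le0$, because $-g^s\le|g^s-\lambda|$. In the remaining case $w^k\le0$ and $\xs=0$, so $|w^k|\le a/2=|b|$. This proves the first claim.

For $p>0$, define
\[
\psi_p(w)\triangleq p\int_0^w\arsinh\frac{s}{\alpha p}\,ds,\qquad
\Phi_p(\theta)\triangleq\max_{w\ge-a/2}\big[-\theta w-\psi_p(w)\big].
\]
The function $\Phi_p$ is convex, with $\Phi_p(0)=0$ and $\Phi_p'=-W_p$. With $p=p^{k-1}$, convexity gives
\[
g^{k-1}w^k\le\Phi_p(m^{k-1})-\Phi_p(\hat m^k).
\]
If step $k$ has no reset, then $m^k=\hat m^k+\delta^k$, and convexity also gives $\delta^kW_p(m^k)\le\Phi_p(\hat m^k)-\Phi_p(m^k)$. In both cases,
\begin{equation}\label{eq:onestep}
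g^kw^k\le\Phi_p(m^{k-1})-\Phi_p(\theta^k)+\epsilon^k ,
\end{equation}
where
\[
(\theta^k,\epsilon^k)=
\begin{cases}
\big(m^k,\ |\delta^k|\,|W_p(m^k)-w^k|\big)&\text{without a reset},\\
\big(\hat m^k,\ |\delta^k||w^k|\big)&\text{with a reset}.
\end{cases}
\]

Divide the epoch into phases, each ending at a reset or at step $K$. Within a phase $p$ is constant and~\eqref{eq:onestep} telescopes. If the phase ends at step $k$, its gradients add up to $\theta^k$, plus $\delta^k$ in the case of a reset. At a reset, $|\delta^k|\le2v^k=p^k$. Since $-\Phi_p(\theta)\le\theta b+\psi_p(b)$, we obtain
\[
\sum_{s\in\text{phase}}g^s(w^s-b)\le\psi_p(b)+\sum_{s\in\text{phase}}\epsilon^s+
\begin{cases}p^k|b|&\text{if step $k$ has a reset},\\0&\text{otherwise}.\end{cases}
\]
In a phase with $p=0$, all $w^s$ vanish, and so do all gradients before the reset. The same bound then holds with $\psi_0=0$ and $\epsilon^s=0$.

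For $s\ge0$ we have $\arsinh s\le\log(1+2s)\le\Lambda+\sqrt{2se^{-\Lambda}}$. Hence $\psi_p(b)\le\Lambda p|b|+\sqrt{2p|b|\,\mu b^2}$. The normalizer at least doubles at each reset. The terms $\psi_p(b)$ and $p^k|b|$ therefore add up to at most $C(\Lambda p^K|b|+\mu b^2)$.

It remains to bound the errors $\epsilon^k$.
\begin{itemize}
\item At an active step, $\epsilon^k\le C\rho^k|\delta^k||w^k|$. With a reset this is immediate. Without one it follows from~\eqref{eq:loglip} and $|\delta^k|\le2p$.
\item At a step that is neither active nor a reset, $\hat m^k$ and $m^k$ lie in $[-7p,7p]$, where $W_p$ is $C\alpha$-Lipschitz. Thus $\epsilon^k\le C\alpha|\delta^k|^2$.
\item At a reset that is not active, the first claim gives $\epsilon^k\le C\alpha\Sigma|\delta^k|+p^k|b|$.
\end{itemize}
Since $\sum_k|\delta^k|\le2\Sigma$, the last two cases contribute at most $C\alpha\Sigma^2+2p^K|b|$.

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
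Fix $z$ and a direction $u$. For a function of $z$, two primes denote its second derivative in the direction $u$. Put $\xi_\sA\triangleq u_\sA z_\sA^{-\gamma/2}$, and let $\xi_{b,k}$ be this quantity for the group that defines $q_{b,k}$. The Cauchy--Schwarz inequality and the concavity of $s^\gamma$ give
\begin{equation}\label{eq:cs}
\big(|\sA|\varphi(z_\sA)\big)''=|\sA|\xi_\sA^2\le H_\sA'' .
\end{equation}
In particular, every bracket in $F_0$ is convex, and
\begin{equation}\label{eq:pool}
r^3\sum_b\xi_{b,0}^2\le H_\one'' .
\end{equation}
We compare $f$ with the separable function $\tilde h\triangleq H_\one+r^2\sum_{b,k}H_{\sC_{b,k}}$, where $k$ runs from $1$ to $r$.

\emph{Links.}
Let $s,s'$ be the two means in a link, and $\xi,\xi'$ the corresponding normalized directions. Put
\[
t=\frac{s-s'}{s+s'},\qquad c_\pm=\frac{(1\pm t)^{\gamma/2}}{\sqrt2}.
\]
Differentiation and Lagrange's identity give
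\[
\chi''=\xi^2+\xi'^2-(c_+\xi+c_-\xi')^2=(1-c_+^2-c_-^2)(\xi^2+\xi'^2)+(c_-\xi-c_+\xi')^2 .
\]
The binomial series shows that $1-c_+^2-c_-^2\ge\gamma\varepsilon t^2/2$. Moreover $|c_\pm-2^{-1/2}|\le|t|$, so
\[
2^{-1/2}|\xi-\xi'|\le|c_-\xi-c_+\xi'|+|t|(|\xi|+|\xi'|).
\]
It follows that
\begin{equation}\label{eq:link}
c\,\varepsilon r^3(\xi_{b,k}-\xi_{b,k-1})^2\le F_{b,k}''\le r^3(\xi_{b,k}^2+\xi_{b,k-1}^2).
\end{equation}

\emph{Lower curvature bound.}
For each $k$ we have $\xi_{b,k}^2\le2\xi_{b,0}^2+2r\sum_{k'=1}^r(\xi_{b,k'}-\xi_{b,k'-1})^2$. Using~\eqref{eq:cs}--\eqref{eq:link}, we get
\[
\tilde h''\le F_0''+r\sum_{b,k}\xi_{b,k}^2\le F_0''+\frac2rH_\one''+\frac C\varepsilon\sum_{b,k}F_{b,k}''\le\frac C\varepsilon\Big(F_0+\sum_{b,k}F_{b,k}\Big)''.
\]
The function $F_{\max}$ is convex, because $\sigma$ is convex in $s$.

\emph{Upper curvature bound.}
We have $F_0''\le(1+r^2)H_\one''$. By~\eqref{eq:cs}--\eqref{eq:link},
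\[
\sum_{b,k}F_{b,k}''\le H_\one''+2r^4\sum_{b,k}H_{\sC_{b,k}}''\le2r^2\tilde h''.
\]
The expression maximized in $F_{\max}$ is strongly concave in $\theta$. By Danskin's theorem, $F_{\max}$ is continuously differentiable.

The function $5\varphi(s)-\sigma(\theta,s)$ is jointly convex for $s\ge1$ and $\theta\in[0,1]$. Indeed, the diagonal entries of its Hessian are at least $4s^{-\gamma}$ and $s^\gamma$, and the off-diagonal entry lies in $[1,2]$. Partial minimization preserves convexity, so
\[
5r^2\sum_b\Big[\varphi(s_b)+\frac1r\sum_k\varphi(q_{b,k})+3\varphi(q_{b,r})\Big]-F_{\max}
\]
is convex. By~\eqref{eq:cs}, the sum over $b$ has second derivative at most $H_\one''+3r\sum_bH_{\sC_{b,r}}''\le\tilde h''$. Hence $5r^2\tilde h-F_{\max}$ is convex.

\emph{Conclusion.}
Take $h=c\varepsilon\tilde h+\frac\mu2\|z-\one\|^2$. Then $f-h$ and $(Cr^2/\varepsilon)h-f$ are convex. In the variable $x$, each $h_j''$ is $\mu$ plus a positive multiple of $(1+x_j)^{-\gamma}$, so $Q=2$ is admissible.

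Each local cost is $\frac\mu2\|x\|^2$ plus some of the convex terms above, with multipliers at most $4$. Since $\nabla^2\tilde h\preceq(1+r^2)I/\nu$, its gradient is Lipschitz with constant $Cr^4/\nu=Cr^{20}\mu$.

\subsection{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}
Let $z$ be $l$-balanced, and let $\sP$ be one of the undivided groups present after the first $l-1$ splits. Every group that descends from $\sP$ has mean $z_\sP$. For any differentiable $\phi$, the sum of $|\sA|\phi(z_\sA)$ over the leaves descending from $\sP$ therefore has, at $z$,
\begin{equation}\label{eq:merge}
\text{value }\ |\sP|\phi(z_\sP)\qquad\text{and gradient }\ \phi'(z_\sP)\,\sP/\nu .
\end{equation}
Neither depends on the later splits. As the functions $H_\sA$ of the leaves add up to $H_\one$, this settles $F_0$.

A link with number below $l$ involves only groups created by the first $l-1$ splits. In a link with number above $l$, the two groups arise from a common group through splits with numbers at least $l$. Their means coincide, so the link and its gradient vanish.

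It remains to treat $F_{\max}$ for even $l$. Then split $l$ is $(b,k)$ for some $k\ge1$, and $s_b=q_{b,r}$. Take a feasible $\theta$ with $\theta_{b+1}>0$, and set $\theta_{b+1},\dots,\theta_B$ to zero. The brackets with index below $b$ do not change. Those with index above $b$ were nonpositive and become zero. In bracket $b$, the first term decreases by at most $\theta_{b+1}(s_b+s_b^\gamma)\le2\theta_{b+1}s_b$, while the last term increases by at least $3\theta_{b+1}s_b$.

The maximizer therefore has $\theta_{b+1}=0$. For such $\theta$, the later brackets vanish identically in $z$, and the earlier ones involve only known groups. Bracket $b$ is the sum of $|\sA|\sigma(\theta_b,z_\sA)$ over the leaves descending from $\sR_{b,0}$. By~\eqref{eq:merge} and Danskin's theorem, the maximizer, the value and the gradient are determined by the first $l-1$ splits.

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
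\emph{Balanced points have a large cost.}
Let $z$ be $M$-balanced, so that $s_B=q_{B,r}$. Put $\bar q_b\triangleq\max_{1\le k\le r}q_{b,k}$. Choosing $\theta_1=\dots=\theta_B=1$ and using $\sigma(1,s)\ge-\frac32s$ gives
\[
F_{\max}\ge-8r^2\sum_b\bar q_b .
\]
Let $\varpi=(1+\varepsilon)/2$. For $s\ge s'$ we have $s^\varpi-s'^\varpi\le(s-s')s^{-\gamma/2}$, and $\varphi''\ge s^{-\gamma}$ on $[s',s]$. Hence
\[
\chi(s,s')\ge\tfrac14(s-s')^2s^{-\gamma}\ge\tfrac14(s^\varpi-s'^\varpi)^2 .
\]
Summing along the links of block $b$ yields
\[
\bar q_b^{\,1+\varepsilon}\le2q_{b,0}^{1+\varepsilon}+8r\sum_k\chi(q_{b,k},q_{b,k-1}).
\]
Jensen's inequality gives $q_{b,0}^{1+\varepsilon}\le\varphi(q_{b,0})\le H_\one/(r^3B)$ and $H_\one\le F_0$. Thus $r^2\sum_b\bar q_b^{\,1+\varepsilon}\le8(F_0+\sum_{b,k}F_{b,k})$, and
\[
f(z)\ge r^2\sum_b\Big(\tfrac18\bar q_b^{\,1+\varepsilon}-8\bar q_b\Big)\ge-8Br^2\,64^{1/\varepsilon}\ge-r^9 .
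\]
Here a summand is negative only if $\bar q_b<64^{1/\varepsilon}=r^{\log64}<r^5$, and $8B\le r^2$.

\emph{The minimum is much lower.}
Let $u=r^8$, so that $\varphi(u)\le e^8u/\varepsilon$. Define $z^\circ_j=u$ if $(\sS_b)_j=1$ for some $b$, and $z_j^\circ=1$ otherwise. At this point, the bound on the number of mixed coordinates gives
\[
s_b\ge(1-r^{-2})u,\qquad q_{b,k}=1\ \ (k\ge1),\qquad q_{b,0}\le2u/r^3 .
\]
The terms of $f(z^\circ)$ are bounded as follows.
\begin{itemize}
\item $H_\one\le(r^3+2)B\varphi(1)+B\varphi(u)\le2B\varphi(u)$.
\item In $F_0$, only the brackets of the leaves $\sS_b$ can be nonzero. Each is at most $\varphi(u)-\varphi(s_b)\le2r^{-2}\varphi(u)$.
\item Only the links $F_{b,1}$ can be nonzero. Each is at most $2r^3\varphi(2u/r^3)\le4\varphi(u)$.
\item $\frac\mu2\|z^\circ-\one\|^2\le B$.
\item $F_{\max}\le-r^2\min_bs_b\le-r^2u/2$, because the nonnegative numbers $\theta_b-\theta_{b+1}$ add up to one.
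\end{itemize}
By the choice of $B$,
\[
\min f\le9B\varphi(u)-r^2u/2\le-r^{10}/4 .
\]

Finally, $f(\one)\le H_\one(\one)\le r^9$. For large $r$, we conclude that
\[
f(z)-\min f\ge|\min f|-r^9\ge\tfrac12\big(|\min f|+r^9\big)\ge\tfrac12\big(f(\one)-\min f\big).
\]

\end{document}
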